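# Finding All the Minima of the Quantum Clustering Potential: A Certified Block Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum clustering takes as cluster centers the local minima of a potential built from N Gaussians of width σ. We give an algorithm, in any fixed dimension d ≥ 2, that finds *all* these minima and certifies that none is missing. It treats all widths at once, apart from an explicit set of widths of logarithmic length at most a prescribed η. At every other width it returns the exact number of minima and locates each within ησ. In the plane it terminates on every set of distinct points. In any fixed dimension, for independent points with densities bounded by φ on the unit cube, it uses N log^{O(1)}(Nφ/η) real arithmetic operations in expectation. The proofs rest on new properties of the potential. Its critical set is always finite. For planar data, only finitely many widths have a degenerate critical point. Finally, every minimum lies within (½ ln N + O(1))σ of a data point, and this bound is sharp.

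## KEYWORDS

Quantum clustering, exponential polynomial, certified algorithm, cylindrical decomposition, smoothed analysis

## 1. INTRODUCTION

A clustering method for unlabeled data should discover the number of clusters as well as their positions. The quantum clustering of Horn and Gottlieb [1] does both with a single function. A sum of Gaussians centered at the data is regarded as the ground state of a Schrödinger operator, and the minima of the corresponding potential are declared to be the cluster centers. Dynamical [2] and probabilistic [3] versions have since been developed.

In practice the minima are sought by local descent, which cannot tell whether its list is complete. Maignan and Scott [4] posed the problem of finding all of them, and with them the number of clusters over a range of widths. Working in the plane, they solved the case of two particles and gave a condition for a unique minimum. They also proposed a block method in which the particles of each small square are merged into one weighted particle. That method performs well on their examples, but it has no guarantee of preserving the minima.

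The closest rigorous results concern other functions.

1. Lee, Li, Musco, Phillips and Tai [5] approximate the *global* maximum of a Gaussian kernel density estimate at one width. They combine Taylor truncation with polynomial system solving, and we borrow this idea.
2. Safey El Din, Scholten and Trélat [6] give a probabilistic algorithm for all the local minimizers of a function on a compact domain. The function is assumed to be Morse.
3. Wang [7] proved that a Gaussian mixture with a common covariance has finitely many critical points; see [8] [9] for general mixtures. The use of Ax's theorem [10] for such questions is Wang's idea. That argument solves the critical equations for the position in terms of the exponentials. For the quantum potential the corresponding linear system can be singular, and we must also let the width vary.

To our knowledge, no earlier method is proved to return the complete list of minima of the quantum potential.

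### 1.1 Statement of the Problem

Fix d ≥ 2, and let $X_1,\dots,X_N\in\mathbb R^d$ be distinct particles, with N ≥ 2. The potential of width σ is

$$V_\sigma(x)=\frac1{2\sigma^2}\,\frac{\sum_i|x-X_i|^2e^{-|x-X_i|^2/2\sigma^2}}{\sum_ie^{-|x-X_i|^2/2\sigma^2}}.\tag{1}$$

A *minimum* always means a local minimum. We want the number and the positions of the minima as functions of σ. A set $\mathcal E$ of widths is measured by its logarithmic length $|\mathcal E|=\int_{\mathcal E}d\sigma/\sigma$.

Our main result (Theorems 4 and 5) is an algorithm with the following properties, for particles in $[0,1]^d$ and a tolerance η.

- Whenever it stops, it returns a set $\mathcal E$ with $|\mathcal E|\le\eta$. For every $\sigma\notin\mathcal E$ it gives the exact number of minima and their positions within ησ.
- If d = 2, it stops on every input.
- If the particles are independent with densities at most φ, its expected cost is $N\log^{O(1)}(N\phi/\eta)$.

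Cost is counted in arithmetic operations and comparisons on real numbers. No evaluation of the exponential function is needed.

Section 2 locates the minima. Section 3 proves the two finiteness theorems. Section 4 constructs and analyzes the block method, and Section 5 concludes. Throughout, C and c are positive constants that depend only on d and may change from line to line, and ν(H) is the least singular value of a matrix H.

## 2. PROBLEM REDUCTION AND LOCATION OF THE MINIMA

### 2.1 Problem reduction

Put

$$\beta=\sigma^{-2},\qquad s_i=\tfrac\beta2|x-X_i|^2,\qquad p_i=\frac{e^{-s_i}}{\sum_je^{-s_j}},\qquad\langle a\rangle=\sum_ip_ia_i,$$

so that $V=\langle s\rangle$. We also write

$$m=\langle X\rangle,\quad Y_i=X_i-m,\quad\delta=x-m,\quad S=\langle YY^T\rangle,\quad\mu=\langle|Y|^2Y\rangle.$$

Expanding $|x-X_i|^2=|\delta-Y_i|^2$ gives

$$V=\tfrac\beta2(|\delta|^2+\operatorname{tr}S),\qquad s_i-V=\tfrac\beta2\big(|Y_i|^2-\operatorname{tr}S-2\delta\cdot Y_i\big).\tag{2}$$

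**Lemma 1.** *The gradient and the Hessian of V satisfy*

$$\beta^{-1}\nabla V=\delta+\langle(s-V)Y\rangle=(I-\beta S)\delta+\tfrac\beta2\mu,\tag{3}$$

$$\beta^{-1}\nabla^2V=I+\beta\langle(s-V-2)YY^T\rangle.\tag{4}$$

*For β ≤ 1, the derivatives of V of order at most three, with respect to x and to the particles, are bounded by $C(1+\max_i|x-X_i|)^C$.*

*Proof.* We have $\nabla s_i=\beta(\delta-Y_i)$, $\nabla^2s_i=\beta I$, $\nabla p_i=\beta p_iY_i$ and $\nabla^2p_i=\beta^2p_i(Y_iY_i^T-S)$. The product rule and (2) give (3) and (4). The last claim follows by iterating $\partial\langle a\rangle=\langle\partial a\rangle-\langle a\,\partial s\rangle+\langle a\rangle\langle\partial s\rangle$. □

### 2.2 Distance from a minimum to the data

The modes of a sum of Gaussians of equal width lie in the convex hull of the centers. The minima of V need not.

**Theorem 1.** *Every minimum of $V_\sigma$ lies within $(\frac12\ln N+\sqrt2+\sqrt{d/2})\,\sigma$ of a particle. For every N there is a configuration with a minimum at distance more than $(\frac12\ln(N-1)-1)\,\sigma$ from all the particles.*

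*Proof.* Rescale so that σ = 1. At a critical point, (3) gives $\langle(s-V)Y\rangle=-\delta$. Moreover $|Y_i|^2=2s_i+2\delta\cdot Y_i-|\delta|^2$ and $\operatorname{tr}S=2V-|\delta|^2$. The trace of (4) is therefore

$$\operatorname{tr}\nabla^2V=d+2\operatorname{Var}(s)-4V,$$

where the variance is taken under p. At a minimum this trace is nonnegative, so

$$\min_i|x-X_i|^2\le2V\le d/2+\operatorname{Var}(s).$$

The numbers $u_i=-\ln p_i\ge0$ differ from the $s_i$ by a constant. Sharp bounds on their variance are known [11], and the following one suffices. Write $u=\min(u,\ln N)+(u-\ln N)_+$. The first term has standard deviation at most $\frac12\ln N$. The event $u>\ln N+t$ has probability at most $e^{-t}$, so the second term has second moment at most 2. Hence $\operatorname{Var}(s)\le(\frac12\ln N+\sqrt2)^2$, which proves the bound.

For the example, place n = N − 1 particles at the origin and one at $2e_1$. Write $x=(1+a)e_1+x^\perp$ with $x^\perp\perp e_1$, and put $w=a-\frac12\ln n$. Then

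$$V=\tfrac12(1+a^2+|x^\perp|^2)-a\tanh w,\qquad\partial_aV=\tanh w\,(a\tanh w-1).$$

On w > 0 the function $a\tanh w$ increases from 0 to ∞ with positive derivative. So V has a nondegenerate minimum with $x^\perp=0$ and $a>\frac12\ln n$. This minimum persists when the n particles are slightly separated. □

From now on we put $R=\lceil\log_2N\rceil+d+1$. Every minimum is within Rσ of a particle.

### 2.3 Extreme values of σ

Let the particles lie in $[0,1]^d$, let 0 < η < ½, and put $\Delta=\min(1,\min_{i\ne j}|X_i-X_j|)$.

**Lemma 2.** *For a sufficiently large C the following holds. If $\sigma\le\eta\Delta/(CN)$, there are exactly N minima, one within ησ of each particle. If $\sigma\ge CN/\eta$, there is exactly one minimum, and it is within ησ of $X_1$.*

*Proof.* Rescale so that σ = 1. Fix j, let x lie in the closed ball $B_j$ of radius R about $X_j$, and put $r_i=|X_i-X_j|$. Then $|s_i-s_j|\le r_i^2+Rr_i$ and $|Y_i|\le r_i+\langle r\rangle$. By (3), (4) and Hölder's inequality,

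$$|\nabla V-(x-X_j)|+\|\nabla^2V-I\|\le CR\,\langle r+r^4\rangle.\tag{5}$$

If the right side is at most η on $B_j$, then V is strictly convex on $B_j$. It has exactly one critical point there, within η of $X_j$.

In the first case, $r_i\ge D$ for all $i\neq j$, where D is a large multiple of N/η. Since $R\le CN$, we may assume D ≥ 4R, and then $p_i\le e^{s_j-s_i}\le e^{-r_i^2/4}$. The right side of (5) is at most $CN^2/D^2\le\eta$, and the balls are disjoint.

In the second case, all the $r_i$ are at most a small multiple of η/N, so the right side of (5) is again at most η. The critical points of the different balls all lie in $B_1$, so they coincide.

In both cases Theorem 1 excludes any other minimum. □

We round the first threshold down and the second up to powers of two, and call the results $\sigma_-$ and $\sigma_+$.

### 2.4 Triangle example

Between these thresholds the number of minima is not monotone in σ, although this is often expected [4]. The example is the one known for Gaussian mixtures [12]. Take σ = 1, identify the plane with ℂ, and place three particles at ρ times the cube roots of unity. Then

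$$V=\tfrac12\rho^2+\tfrac12(1-\rho^2)|x|^2-\tfrac18\rho^3\operatorname{Re}(x^3)+O(|x|^4).$$

For ρ = 1 the origin is not a minimum, so $\min V<V(0)$. This inequality persists for ρ slightly less than 1, where the origin is a minimum. By symmetry there are then at least four minima. For the same particles and small σ, Lemma 2 gives exactly three.

Thus one descent from each particle can miss a minimum, and equal counts at two widths do not determine the count between them.

## 3. FINITENESS OF THE CRITICAL AND DEGENERATE POINTS

In this section we prove that

- in every dimension and at every width, V has finitely many critical points;
- in the plane, only finitely many widths have a degenerate critical point.

We use Ax's theorem in the following form.

**Lemma 3** ([10, Theorem 3]). *Let D be a derivation of a field of characteristic zero, with field of constants $\mathcal C$. Let $y_i$ and $z_i\ne0$ be finitely many elements with $Dz_i=z_iDy_i$, and let r be the dimension of the ℚ-span of the $Dy_i$. Then $\operatorname{trdeg}_{\mathcal C}\mathcal C(z)\le r$. If r ≥ 1, then $\operatorname{trdeg}_{\mathcal C}\mathcal C(y,z)\ge r+1$.*

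The first inequality is elementary, because an integer relation among the $Dy_i$ makes a monomial in the $z_i$ constant.

The sets considered below are real analytic, and they have finitely many connected components by Wilkie's theorem [13]. If such a set is infinite, it has a non-isolated point. By curve selection [14] it then contains a nonconstant analytic arc.

So let $(x(t),\beta(t))$ be a nonconstant analytic arc on which ∇V = 0. Translate so that $X_1=0$. If x′ is the projection of x on the linear span of the particles, then $V(x)=V(x')+\frac\beta2|x-x'|^2$. Hence x(t) stays in that span. Put

$$\theta=\beta x,\qquad\ell_i=\theta\cdot X_i-\tfrac\beta2|X_i|^2,\qquad z_i=e^{\ell_i},\qquad\text{so that}\quad p_i=\frac{z_i}{\sum_jz_j}.$$

Inside the field of meromorphic functions of t, let $F=\mathbb R(z_1,\dots,z_N)$ and $K=F(x,\beta)$. The entries of m, $Y_i$, S and μ belong to F. Let r be the dimension of the ℚ-span of the derivatives $\ell_i'$. Lemma 3 gives

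$$\operatorname{trdeg}_{\mathbb R}F\le r<\operatorname{trdeg}_{\mathbb R}K.\tag{6}$$

For r = 0 the second inequality holds because the arc is nonconstant. In particular, K is not algebraic over F.

### 3.1 A fixed width

**Theorem 2.** *For every set of particles in $\mathbb R^d$ and every σ > 0, the potential $V_\sigma$ has finitely many critical points.*

*Proof.* Otherwise, after rescaling, there is an arc as above with β ≡ 1. Let Λ be the direction space of the affine hull of x(t), let Π be the orthogonal projection on Λ, and put

$$E=\{v\in\Lambda\otimes F:\ \Pi Sv=v\}.$$

Write $x=x_0+\xi$ with $x_0$ constant and $\xi\in\Lambda\otimes K$. By (3), the vector $\Pi(I-S)\xi$ has entries in F. So ξ solves a linear system over F with kernel E, and $\operatorname{trdeg}_FK\le\dim_FE$. By (6),

$$\operatorname{trdeg}_{\mathbb R}F+\dim_FE>r.\tag{7}$$

Let $\mathcal T\subset F^N$ be the annihilator of the vectors $n\in\mathbb Z^N$ for which $\sum n_i\ell_i$ is constant. It has dimension r. For each such n, the monomial $\prod z_i^{n_i}$ is constant and $\sum n_iX_i$ is orthogonal to Λ. We therefore have two F-linear maps into $\mathcal T$:

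$$D\mapsto(Dz_i/z_i)_i\quad\text{on }\operatorname{Der}(F/\mathbb R),\qquad v\mapsto(v\cdot X_i)_i\quad\text{on }E.$$

The first is injective because the $z_i$ generate F, and its domain has dimension $\operatorname{trdeg}_{\mathbb R}F$. The second is injective because Λ lies in the span of the particles. By (7), their images meet nontrivially. Thus some derivation D ≠ 0 of F and some v ∈ E satisfy $Dz_i/z_i=v\cdot X_i$ for all i.

It follows that $Dp_i=p_i\,v\cdot Y_i$, so Dm = Sv and D(Πm) = v. The elements $y_i=X_i\cdot\Pi m$ of F then satisfy $Dz_i=z_iDy_i$, and the $Dy_i$ are not all zero. We apply Lemma 3 a second time, now to D. It says that $\mathcal C(y,z)$ has larger transcendence degree than $\mathcal C(z)$. Both fields equal F, which is a contradiction. □

### 3.2 The case d = 2

**Theorem 3.** *For every set of particles in the plane, only finitely many pairs (x, σ) satisfy $\nabla V_\sigma(x)=0$ and $\det\nabla^2V_\sigma(x)=0$.*

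*Proof.* Otherwise there is a nonconstant analytic arc of such pairs. By Theorem 2, β is not constant on it. We distinguish cases by the rank over K of $A=I-\beta S$.

**Rank 2.** By (3), $\delta=-\frac\beta2A^{-1}\mu$. Substitute this into (2) and (4). Then $\det(\beta^{-1}\nabla^2V)$ becomes a rational function of β with coefficients in F. Its denominator is a power of det(I − βS), and its formal value at β = 0 is 1. Since it vanishes on the arc, β is algebraic over F. Then so is x = m + δ, contradicting (6).

In the remaining cases det(I − βS) = 0, so β is algebraic over F. By (6), x is not algebraic over F(β).

**Rank 0.** Here S = I/β, and (3) gives μ = 0. Differentiating along the arc,

$$m'=\langle Y\ell'\rangle=S\theta'-\tfrac12\beta'(\mu+2Sm)=(\theta'-\beta'm)/\beta.$$

So θ − βm is constant and x has entries in F(β), a contradiction.

**Rank 1.** By (3), x lies on a line defined over F(β). Hence $\operatorname{trdeg}_FK\le1$, and (6) forces $\operatorname{trdeg}_{\mathbb R}F=r$. Let $\mathcal A\subset\mathbb R^3$ be the affine hull of the arc (θ, β). We claim:

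(∗) Every polynomial identity in the $p_i$ that holds on the arc holds on all of $\mathcal A$.

Indeed, choose r of the $\ell_i$ so that, on the arc, each of the others is a rational combination of them plus a constant. These relations are affine in (θ, β), so they hold on $\mathcal A$. Let q be a common denominator. On $\mathcal A$, every $z_i$ is a constant times a Laurent monomial in the r chosen functions $e^{\ell_j/q}$. These functions are algebraically independent on the arc, because $\operatorname{trdeg}_{\mathbb R}F=r$. An identity on the arc is therefore a formal identity in them, which proves (∗).

We shall pass to a limit in such identities. Fix $o,a\in\mathbb R^2$, put θ = βo + a, and let β → ∞. Then p tends to the distribution proportional to $e^{a\cdot X_i}$ on the set J of particles nearest to o. These particles lie on a circle about o. So in the limit $|Y_i|^2+2(m-o)\cdot Y_i$ is constant on J, and

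$$\mu=-2S(m-o).\tag{8}$$

*Suppose first that $\mathcal A=\mathbb R^3$.* The particles are not collinear, since θ stays in their span. By (3), μ lies in the range of A, which is a line invariant under S. Thus det(μ, Sμ) = 0 on the arc, and hence everywhere by (∗).

Take for o a vertex of the Voronoi diagram, so that J has at least three points. The limiting S is invertible, and (8) gives

$$\det\big(m-o,\ S(m-o)\big)=0\qquad\text{for every }a.$$

The polygon with vertex set J has an edge whose line misses o. Let e be a unit vector along this edge and n its outer normal. Put a = e + τn and let τ → ∞. The distribution concentrates on the two endpoints, with positive and unequal weights. In the limit, m − o is neither parallel nor orthogonal to e, and S(m − o) is a nonzero multiple of e. The determinant is then nonzero, a contradiction.

*Suppose now that $\mathcal A\ne\mathbb R^3$.* If $\mathcal A$ were a line, θ would be an affine function of β, and x would have entries in ℝ(β). So $\mathcal A$ is a plane. Since β is not constant, this plane has an equation $n\cdot\theta=a_0+b\beta$ with n a unit vector.

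Let v be a unit vector orthogonal to n. Since $n\cdot x\in\mathbb R(\beta)$, the coordinate v · x is transcendental over F(β). By (3), $(v\cdot x)Av$ has entries in F(β), so Av = 0. Using (3) and the symmetry of A, we obtain

$$n\cdot Sv=0,\qquad v\cdot\mu=0.\tag{9}$$

These identities hold on $\mathcal A$ by (∗).

On the arc $v\cdot Sv=1/\beta\neq0$, so the numbers $v\cdot X_i$ are not all equal. The lower envelope of the affine functions $\xi\mapsto|X_i-bn-\xi v|^2-\xi^2$ therefore has a corner. This gives a point $o\in bn+\mathbb Rv$ for which $v\cdot X_i$ is not constant on J.

Take $a=a_0n+\tau v$, so that $(\beta o+a,\beta)\in\mathcal A$ for all β and τ. In the limit β → ∞, (9) gives Sv = λv, where $\lambda=v\cdot Sv>0$. By (8) and (9), $v\cdot(m-o)=0$ for every τ. But the derivative of v · m with respect to τ is λ > 0. This contradiction completes the proof. □

## 4. A CERTIFIED BLOCK APPROACH

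As in [4], we cut space into blocks of size comparable to σ. Each block carries a polynomial summary of the nearby particles, as in [15] and [5], rather than one weighted particle. The summaries are joined into a single $C^2$ function, so that a minimum near a block boundary is counted exactly once.

### 4.1 Construction of the approximation

Let the particles lie in $[0,1]^d$. Cut $[\sigma_-,\sigma_+)$ into octaves $[\sigma_0,2\sigma_0)$. In each octave we take $\sigma_0$ as the unit of length, so that $\beta\in(\frac14,1]$ and all minima are within 2R of the particles.

A *block* is a cube $b+[0,1)^d$ with $b\in\mathbb Z^d$. Let Ω be the union of the blocks at distance at most 2R + 1 from some particle. It consists of $O(NR^d)$ blocks, and its points are within 3R of the particles. Let U be the set of points within 4R of the particles.

The precision is $\varepsilon=2^{-L}$, where L is an integer with

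$$L\ge L_0=C_0\lceil\log_2(N/(\eta\Delta))\rceil.$$

We choose the integer $C_0$, depending only on d, so that R and the number of octaves are at most L, and ε ≤ η/16. By Lemma 1 we can also require the third derivative of V to have norm at most 1/ε on U.

**Lemma 4.** *In each octave there is a function W(x, β), of class $C^2$ in x on U, such that*

$$|\nabla W-\nabla V|\le\varepsilon^5,\qquad\|\nabla^2W-\nabla^2V\|\le\varepsilon^5\qquad\text{on }U.$$

*On each block of Ω, W is a quotient of polynomials in (x, β) of degree $O(L^2)$, with positive denominator. All these polynomials can be computed in $NL^C$ operations.*

*Proof.* Write V = f/g with $f=\sum s_ie^{-s_i}$ and $g=\sum e^{-s_i}$. Put $\rho=C_1L$ with $C_1$ a large integer. For $b\in\mathbb Z^d$, define polynomials $f_b$ and $g_b$ by keeping only the particles within ρ of b, and replacing $e^{-s}$ by its Taylor polynomial of degree $16\rho^2+1$.

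Let $|x-b|_\infty\le2$. A discarded particle has $s_i\ge\rho^2/32$. Since $|\nabla s_i|^2\le2s_i$, its terms and their first two derivatives are at most $C(1+s_i)^2e^{-s_i}\le Ce^{-\rho^2/64}$. A kept particle has $s_i\le2\rho^2$. On that range the Taylor remainder and its first two derivatives in s are at most $(e/8)^{16\rho^2}\le e^{-16\rho^2}$. So $f_b-f$ and $g_b-g$, with their first two derivatives in x, are at most $CNe^{-\rho^2/64}$.

Let χ be the tensor product of centered cubic B-splines. It is $C^2$, supported in $[-2,2]^d$ and polynomial on each block, and its integer translates sum to 1. Put

$$\tilde f=\sum_b\chi(x-b)f_b,\qquad\tilde g=\sum_b\chi(x-b)g_b,\qquad W=\tilde f/\tilde g.$$

The same error bound holds for $\tilde f-f$ and $\tilde g-g$. On U we have $g\ge e^{-8R^2}$, while f, g and their first two derivatives are at most CN. For $C_1$ large it follows that $\tilde g\ge g/2$, and that the first two derivatives of W − V are at most

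$$C(Ne^{8R^2})^Ce^{-\rho^2/64}\le\varepsilon^5.$$

The last step uses $\ln N\le R\le L$.

Each particle is kept at $O(\rho^d)$ lattice points, and each expansion costs $L^C$ operations. Finding these lattice points by bisection and grouping the terms by sorting costs a further factor O(L). □

### 4.2 Certification and cylindrical decomposition

Define the *candidates* and the *undecided* values of β by

$$Z(\beta)=\{x\in\Omega:\ \nabla W=0,\ \nabla^2W\succ\varepsilon I\},$$

$$\mathcal B=\{\beta\in(\tfrac14,1]:\ \text{some }x\in\Omega\text{ has }|\nabla W|\le\varepsilon\text{ and }\nu(\nabla^2W)\le\varepsilon\}.$$

**Lemma 5.** *For every β there is an injection from Z(β) to the set of minima of V that moves each point by at most $4\varepsilon^4$. Its image contains every minimum with $\nabla^2V\succeq2\varepsilon I$. If $\beta\notin\mathcal B$, it is a bijection.*

*Proof.* Let $x_0\in\Omega$ be a critical point of V or of W, with $\nabla^2V(x_0)\succeq\frac34\varepsilon I$. On the ball of radius $\varepsilon^2/4$ about $x_0$, both Hessians are at least $\frac14\varepsilon I$. Both gradients have norm at most $\varepsilon^5$ at $x_0$. Hence each function has exactly one critical point in this ball, and it is a minimum within $4\varepsilon^4$ of $x_0$.

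This applies to every $x_0\in Z(\beta)$ and defines the map. Two candidates with the same image are within $8\varepsilon^4<\varepsilon^2/4$ of each other, so they are equal.

Now let $x_0$ be a minimum of V. By Theorem 1, the unit ball about $x_0$ lies in Ω. If $\nabla^2V(x_0)\succeq2\varepsilon I$, the nearby critical point x′ of W has $\nabla^2W(x')\succ\varepsilon I$, so $x'\in Z(\beta)$.

Suppose instead that $\beta\notin\mathcal B$. Since $|\nabla W(x_0)|\le\varepsilon$, we have $\nu(\nabla^2W(x_0))>\varepsilon$. The positive semidefinite matrix $\nabla^2V(x_0)$ is therefore at least $\frac34\varepsilon I$. The nearby critical point x′ of W has a positive definite Hessian, whose least eigenvalue exceeds ε because $\beta\notin\mathcal B$. Again $x'\in Z(\beta)$.

In both cases the image of x′ is a critical point of V within $8\varepsilon^4$ of $x_0$, so it equals $x_0$. □

We use the following standard fact [16, Chapters 10–11]. For a fixed number of real polynomials of degree at most n in a fixed number of variables, an adapted cylindrical algebraic decomposition can be computed in $n^{O(1)}$ operations. Roots of univariate polynomials of degree at most n can be compared at the same cost.

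After clearing denominators, the conditions defining Z and $\mathcal B$ on one block involve O(1) polynomials of degree $O(L^2)$. The variables are β, x and a unit vector witnessing ν ≤ ε. We take β as the first coordinate. In $L^C$ operations we obtain a partition of $(\frac14,1]$ into at most $L^C$ points and intervals with two properties:

- the contribution of the block to $\mathcal B$ is a union of pieces;
- over each piece, the finitely many candidates in the block form a fixed list of continuous algebraic curves.

### 4.3 Algorithm

- Input: distinct particles in $[0,1]^d$ and a tolerance η ∈ (0, ½).
- Compute $\sigma_-$, $\sigma_+$ and $L_0$. The closest pair, which gives Δ, costs O(N log N) operations.
- For $L=L_0,2L_0,4L_0,\dots$ perform one *pass*:
  - In each octave, construct W.
  - In each block, compute the candidate curves and the contribution to $\mathcal B$.
  - In each octave, sort all the endpoints. One sweep gives $\mathcal B$ and the function $\beta\mapsto\#Z(\beta)$.
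  - Let T be the sum over the octaves of the lengths of $\mathcal B$. By bisection on the endpoints, compute $T^+\in[T,T+\eta/4]$. Stop if $T^+\le\eta/2$.
- Output the curves, the counts, and the set $\mathcal E$ of widths corresponding to the sets $\mathcal B$. Outside $[\sigma_-,\sigma_+)$, output the answer of Lemma 2.

The precision needed is governed by the quantity

$$\kappa(\sigma)=\min_{\operatorname{dist}(x,\{X_i\})\le4R\sigma}\ \max\big(\sigma|\nabla V_\sigma(x)|,\ \sigma^2\nu(\nabla^2V_\sigma(x))\big).$$

Let $L^*$ be the least integer $L\ge L_0$ such that

$$\big|\{\sigma\in[\sigma_-,\sigma_+]:\ \kappa(\sigma)\le2^{3-L}\}\big|\le\eta/8,\tag{10}$$

with $L^*=\infty$ if there is none. The algorithm does not need to know $L^*$.

**Theorem 4.** *Let the particles be distinct points of $[0,1]^d$, and let 0 < η < ½.*

1. *If the algorithm stops, then $\mathcal E$ is a finite union of points and intervals with $|\mathcal E|\le\eta$. For every $\sigma\notin\mathcal E$, the points output at σ are in bijection with the minima of $V_\sigma$, and each is within ησ of its minimum.*
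2. *If $L^*<\infty$, it stops after at most $N(L^*)^C$ operations.*
3. *If d = 2, then $L^*<\infty$ for every input.*

*Proof.* In an octave $|d\sigma/\sigma|=|d\beta|/(2\beta)$, so $T/2\le|\mathcal E|\le2T$. The stopping test therefore gives $|\mathcal E|\le\eta$. The rest of part 1 follows from Lemmas 2 and 5.

If $\beta\in\mathcal B$, Lemma 4 gives $\kappa(\sigma)\le4(\varepsilon+\varepsilon^5)\le2^{3-L}$. For $L\ge L^*$ we thus have $|\mathcal E|\le\eta/8$ and $T\le\eta/4$, and the algorithm stops. A pass has at most L octaves and $NL^C$ endpoints, and each endpoint needs O(L) bisections. So a pass costs $NL^C$ operations, and part 2 follows.

If d = 2, Theorem 3 shows that κ(σ) > 0 for all but finitely many σ. The left side of (10) then tends to zero as L → ∞, which proves part 3. □

*Remark.* A single pass also gives a worst-case guarantee in every fixed dimension. In $NL^C$ operations it finds, at *every* width, all the minima with $\sigma^2\nabla^2V_\sigma\succeq2^{3-L}I$. It reports no false minimum and no duplicate. This follows from Lemmas 2 and 5.

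### 4.4 Cost on random and perturbed data

We now assume that the particles are independent and that each has a density at most φ on $[0,1]^d$. The densities may differ. This is a standard model of smoothed analysis [17] [18]. It covers samples from any bounded density on the cube. It also covers arbitrary data perturbed by uniform noise of size h, for which φ is of order $h^{-d}$.

We must show that κ is rarely small. The difficulty is that moving the particles does not always move ∇V to first order in every direction. This fails at the midpoint of two particles at distance √2 σ, which is the bifurcation found in [4]. The next lemma shows that, in the absence of collinear or isosceles triples, such a failure requires a pair at that distance.

Take σ = 1 and 0 < γ < 1. Call the particles *γ-generic* if, for all distinct indices i, j, k,

$$\operatorname{dist}(X_k,\text{line }X_iX_j)\ge\gamma,\qquad\big||X_k-X_i|^2-|X_k-X_j|^2\big|\ge\gamma,$$

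and if $\big||X_i-X_j|^2-2\big|\ge\gamma$ for all $i\ne j$.

**Lemma 6.** *Let M ≥ N, and let x and the particles lie in $[-M,M]^d$. If the particles are γ-generic, then for every unit vector v,*

$$\zeta:=|\partial_vV(x)|+\sum_i|\nabla_{X_i}\partial_vV(x)|\ge(\gamma/M)^C.$$

*Proof.* Write a ≈ b when $|a-b|\le(M/\gamma)^C\zeta$. All the quantities below are bounded by $M^C$, so we may multiply such relations by them, sum them over i, and divide them by numbers of size at least γ/2.

Put $y_i=X_i-x=t_iv+u_i$ with $u_i\perp v$, and put $q_i=1+V-s_i$. Then

$$\langle q\rangle=1,\qquad\nabla_{X_i}V=p_iq_iy_i,\qquad\partial_vV=-\langle qt\rangle.$$

Differentiating the middle identity in x along v gives

$$\nabla_{X_i}\partial_vV=c_iy_i-p_iq_iv+p_iy_i\,\partial_vV,\qquad c_i:=p_i\big((t_i-\langle t\rangle)q_i+t_i\big).$$

Hence $c_iu_i\approx0$ and $c_it_i\approx p_iq_i$. Since $\sum c_i=\langle qt\rangle\approx0$, we obtain

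$$\sum c_i\approx0,\qquad\sum c_it_i\approx1,\qquad\sum c_it_i^2\approx0.\tag{11}$$

At most two particles are at distance less than γ/2 from the line $x+\mathbb Rv$. Otherwise the middle one of three would be at distance less than γ from the segment joining the other two. Number the particles so that $|u_k|\ge\gamma/2$ for k ≥ 3. Then $c_k\approx0$ for k ≥ 3, and (11) gives in turn

$$c_2\approx-c_1,\qquad c_1(t_1-t_2)\approx1,\qquad t_1+t_2\approx0.$$

Multiplying $c_1u_1\approx0$ and $c_2u_2\approx0$ by $t_1-t_2$ gives $u_1\approx u_2\approx0$. So $y_1\approx t_1v$ and $y_2\approx-t_1v$.

For k ≥ 3 we have $p_kq_k\approx c_kt_k\approx0$. The definition of $c_k$ then gives $p_kt_k\approx0$. Therefore

$$p_k\big(|X_k-X_2|^2-|X_k-X_1|^2\big)\approx4t_1p_kt_k\approx0,$$

and genericity yields $p_k\approx0$.

Since $|p_1-p_2|\le|s_1-s_2|\approx0$, we get $p_1\approx p_2\approx\frac12$. It follows that $V\approx s_1$, $q_1\approx1$ and $\langle t\rangle\approx0$, so $c_1\approx t_1$. Thus $2t_1^2\approx1$, and $|X_1-X_2|^2\approx4t_1^2\approx2$. By genericity, $\gamma\le(M/\gamma)^C\zeta$. □

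The next lemma is an elementary quantitative form of Sard's theorem, in the spirit of Yomdin [19].

**Lemma 7.** *Let B ≥ 2 and 0 < ε, τ < 1. Let $G(x,\omega)\in\mathbb R^d$ be $C^2$ on $[-B,B]^d\times[-B,B]^d$, with first and second derivatives of norm at most B. Call (x, ω) bad if*

$$|G|\le\varepsilon,\qquad\nu(\partial_xG)\le\varepsilon,\qquad|\det\partial_\omega G|\ge\tau.$$

*The set of ω that occur in a bad pair has volume at most $(B/\tau)^C\sqrt\varepsilon$.*

*Proof.* Put $h=\sqrt\varepsilon$ and $a=\tau/B^{d-1}$. At a bad pair, $\nu(\partial_\omega G)\ge a$. Cut the x-box into cubes of diameter at most h, and the ω-box into cubes of diameter at most a/(2B). This can be done with at most $(B/\tau)^Ch^{-d}$ products of cubes.

Consider a product containing a bad pair $(x_0,\omega_0)$, and let H and P be the values of $\partial_xG$ and $\partial_\omega G$ there. Any bad pair $(x_0+\xi,\omega_0+w)$ in the same product satisfies

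$$|H\xi+Pw|\le2\varepsilon+B(|\xi|^2+|w|^2).\tag{12}$$

Since $B|w|^2\le a|w|/2$, this gives $|w|\le6Bh/a$. Choose a unit vector v with $|H^Tv|\le\varepsilon$. Then (12) gives $|P^Tv\cdot w|\le(B/\tau)^Ch^2$, while $|P^Tv|\ge a$. So w lies in the intersection of a ball and a slab, of volume at most $(B/\tau)^Ch^{d+1}$. Summing over the products proves the lemma. □

**Lemma 8.** *In the random model, let $M\ge N+\phi$, $1/M\le\sigma\le M$ and 0 < ε < 1. Then $\mathbb P(\kappa(\sigma)\le\varepsilon)\le M^C\varepsilon^c$.*

*Proof.* Rescale so that σ = 1. After replacing M by a fixed power of M, the densities are at most M, and the particles and all the points x in the definition of κ lie in $[-M,M]^d$.

Given the other particles, each failure of γ-genericity confines one particle to a tube or a spherical shell of volume at most $M^C\gamma$. So genericity fails with probability at most $M^C\gamma$.

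Suppose that the particles are γ-generic, that κ ≤ ε is attained at x, and that ε is at most half the lower bound of Lemma 6. That lemma bounds from below the least singular value of the d × Nd Jacobian of ∇V(x) with respect to the particles. By the Cauchy–Binet formula, some d × d minor has absolute value at least $\tau=(\gamma/M)^C$. Let ω consist of the d particle coordinates of this minor. Then (x, ω) is bad for G = ∇V.

Fix one of the at most $(Nd)^d$ choices of coordinates. By Lemma 1, Lemma 7 applies with $B=M^C$, for all values of the other coordinates. The coordinates ω belong to at most d particles, whose joint density is at most $M^d$. Condition on the remaining particles and integrate over the coordinates of these. The probability that a bad pair exists is at most $(M/\gamma)^C\sqrt\varepsilon$. Altogether,

$$\mathbb P(\kappa\le\varepsilon)\le M^C\gamma+(M/\gamma)^C\sqrt\varepsilon.$$

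With C large, this bound is trivial when ε exceeds the threshold assumed above. Taking $\gamma=\varepsilon^{1/(4C)}$ completes the proof. □

**Theorem 5.** *Fix d ≥ 2. Let the particles be independent, with densities at most φ on $[0,1]^d$. Then the algorithm stops almost surely, with the output described in Theorem 4. Its expected number of operations is at most*

$$C\,N\log^C(N\phi/\eta).$$

*Proof.* Let a > 0 be a small constant. Let L be an integer with $L\ge C_2\log_2(N\phi/\eta)$, and put $M=2^{aL}$. If $C_2$ is large in terms of a, then $M^{1/2}$ exceeds any prescribed constant times $N^2\phi/\eta$.

The probability that $\Delta<M^{-1/2}$ is at most $CN^2\phi M^{-d/2}\le M^{-1/2}$. Outside this event, $[\sigma_-,\sigma_+]\subset[1/M,M]$. Also $L_0\le C\log_2M\le L$, provided a is small.

By Lemma 8, Fubini's theorem and Markov's inequality,

$$\mathbb P\Big(\big|\{\sigma\in[1/M,M]:\kappa(\sigma)\le2^{3-L}\}\big|>\frac\eta8\Big)\le\frac{16\ln M}{\eta}\,M^C2^{c(3-L)}.$$

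For a small and $C_2$ large, the right side is at most $2^{-cL/2}$. Hence

$$\mathbb P(L^*>L)\le2^{-aL/2}+2^{-cL/2}\qquad\text{for all }L\ge C_2\log_2(N\phi/\eta).$$

So $L^*$ is almost surely finite, and for each fixed k its k-th moment is $O(\log^k(N\phi/\eta))$. Theorem 4 gives the result. □

### 4.5 Perspectives

Three questions remain open here. We do not know whether Theorem 3 holds for d ≥ 3, so in those dimensions termination is proved only for almost every input. Theorem 3 gives no bound on $L^*$, so we have no worst-case running time for the complete list, even in the plane. Finally, the algorithm has not been implemented. Cylindrical decomposition makes the exponent of the logarithm large, and a practical version would need a faster certified solver within each block.

## 5. CONCLUSIONS

The problem posed in [4] has a certified solution for every planar set of distinct particles. All the minima, and hence the number of clusters, can be computed at every width outside a set of arbitrarily small logarithmic length. For independent data with bounded densities in any fixed dimension, the expected cost of treating all widths together exceeds the cost of reading the data only by a polylogarithmic factor. Three properties of the potential make this possible: its minima stay within a logarithmic number of widths of the data, its degenerate widths are finite in number in the plane, and near-degeneracy is improbable for random data.

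## REFERENCES

[1] D. Horn and A. Gottlieb, Algorithm for data clustering in pattern recognition problems based on quantum mechanics, Phys. Rev. Lett. **88**, 018702 (2002)

[2] M. Weinstein and D. Horn, Dynamic quantum clustering: a method for visual exploration of structures in data, arXiv:0908.2644 (2009)

[3] R. V. Casaña-Eslava, P. J. G. Lisboa, S. Ortega-Martorell, I. H. Jarman and J. D. Martín-Guerrero, A probabilistic framework for quantum clustering, arXiv:1902.05578 (2019)

[4] A. Maignan and T. Scott, A comprehensive analysis of quantum clustering: finding all the potential minima (2021)

[5] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips and W. M. Tai, Finding the mode of a kernel density estimate, arXiv:1912.07673 (2019)

[6] M. Safey El Din, G. Scholten and E. Trélat, Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain, arXiv:2507.13071 (2025)

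[7] H. Wang, On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE, arXiv:2608.16675 (2026)

[8] A. Okuno, Unconditional finiteness of the number of critical points of Gaussian mixture densities, arXiv:2608.30334 (2026)

[9] C. Améndola and J. I. Rodriguez, A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite, arXiv:2608.28558 (2026)

[10] J. Ax, On Schanuel's conjectures, Ann. of Math. **93**, 252-268 (1971)

[11] D. Reeb and M. M. Wolf, Tight bound on relative entropy by entropy difference, IEEE Trans. Inform. Theory **61**, 1458-1473 (2015)

[12] M. Á. Carreira-Perpiñán and C. K. I. Williams, An isotropic Gaussian mixture can have more modes than components, working paper, University of Edinburgh (2003)

[13] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. **9**, 1051-1094 (1996)

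[14] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS, Bures-sur-Yvette (1965)

[15] L. Greengard and J. Strain, The fast Gauss transform, SIAM J. Sci. Stat. Comput. **12**, 79-94 (1991)

[16] S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer (2006)

[17] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM **51**, 385-463 (2004)

[18] R. Beier and B. Vöcking, Random knapsack in expected polynomial time, J. Comput. System Sci. **69**, 306-329 (2004)

[19] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. **264**, 495-515 (1983)
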